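# Slate Reweighting and Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottou et al. (2013) tighten counterfactual estimates by computing importance weights on the displayed ad slate instead of the randomized scores. We ask whether an efficient estimator can obtain this gain from a complete log, random numbers included. Under the quadratic residuosity assumption, we construct an auction with log-normal multipliers where it cannot. A shift of $r$ standard deviations takes $O(1)$ pages to evaluate with slate weights, but $e^{r^2/2+O(r)}$ pages for the best efficient estimator. For general interactive systems, the obstacle is exactly oblivious transfer. If it does not exist, both the bias and the variance of slate reweighting with bounded weights can be matched efficiently, to any fixed accuracy, for most environments of any efficiently simulated system. Efficiency means polynomial-size circuits. Oblivious transfer is semi-honest, statistically private for the receiver, and required only for infinitely many sizes.

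## 1 Introduction

A system that randomizes its decisions leaves a log from which other decisions can be evaluated. Bottou et al. (2013) develop this idea for an ad placement engine that perturbs its scores. Their section 5.1 observes that users react only to the displayed slate. One can therefore weight each page by the ratio of the counterfactual and actual probabilities of its slate. This shrinks the confidence intervals, and their condition for doing so is that the mechanisms leading to the slate be known.

Knowing a mechanism usually means having its code, whereas slate probabilities are integrals over the inputs of that code. The difficulty of such integrals does not settle the matter, because an estimator need not compute them. It can read the logged random numbers, replay the engine, fit a click model, or learn other weights. The relevant question is the following.

> *"Can an efficient procedure, given everything the engine knew, be as accurate as slate reweighting?"*

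For ad placement, we show that the answer can be negative in a plain rank-score auction with many randomized features. Assuming that quadratic residuosity is hard, no efficient estimator improves the leading term in the exponent of the sample size of score reweighting, although constantly many pages contain the answer.

For causal inference, we identify the source of every such gap in efficiently simulated interactive systems with bounded weights. An unavoidable loss of any fixed size, even in the variance alone, yields an *oblivious transfer* protocol. Conversely, oblivious transfer yields a system where efficient estimators learn nothing.

For statistics, the main tool is a computational Rao–Blackwell theorem. Unless oblivious transfer exists, the benefit of averaging out the experimenter's random numbers is available even when that average cannot be computed. These general results concern non-uniform circuits, fixed accuracy, and all but a small fraction of environments. Section 3.2 specifies the variant of oblivious transfer.

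Section 2 constructs the auction. Section 3 sets up the general model and derives hardness from oblivious transfer. Section 4 proves the converse and compares it with earlier work. Two appendices contain the cryptographic reductions.

## 2 Computation Issues in Ad Placement

This section exhibits an auction in which efficient estimators cannot obtain the advantage of slate weights.

Throughout the paper, objects are indexed by a size $\lambda$ ranging over an infinite set of integers. *Efficient* means computed by circuits of size polynomial in $\lambda$. *Negligible* means smaller than every inverse polynomial. Real numbers are handled with polynomially many binary digits.

### 2.1 Scores and Slates

Each advertiser has one message and several listings, for instance one per keyword. The engine draws one log-normal multiplier $m_j=e^{\sigma x_j}$ per feature, where the $x_j$ are independent normal variables of unit variance. The score of a listing is its bid times the multipliers of its features. Advertisers are sorted by their best score, and the slate $s$ shows their messages in that order. This is the greedy placement of Bottou et al. (2013, appendix A), without reserves.

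The log contains all the multipliers, the slate, and a click indicator $y$. We seek the click yield $Y^*$ that would result from multiplying $m_0$ by $e^{r\sigma}$. *Score reweighting* averages $y$ times the density ratio of $m_0$. *Slate reweighting* averages $y$ times $w(s)=P^*(s)/P(s)$, where $P$ and $P^*$ are the actual and counterfactual distributions. Either weight may be capped.

### 2.2 A Hard Auction

Let $N$ be the product of two random $\lambda$-bit primes congruent to 3 modulo 4. Let $Q$ be the set of squares in $\mathbb Z_N^*$. The sets $Q$ and $-Q$ each contain a quarter of $\mathbb Z_N^*$, and the remaining elements have Jacobi symbol $-1$. The *quadratic residuosity assumption* (Goldwasser and Micali, 1984) says that no efficient circuit, given $N$ and a uniform element of $\beta Q$, guesses the uniform sign $\beta$ with non-negligible advantage.

**Theorem 1 (Hard auction).** *Assume quadratic residuosity and let $4\le r\le\lambda$. There is an efficiently sampled pair, consisting of a public auction and a hidden efficient user, with bids in $[1/e,1]$, at most four features per listing, and at most sixteen listings per advertiser, such that, with $n$ logged pages:*

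1. *slate reweighting capped at 5 has mean squared error at most $5/n+o(1)$;*
2. *suitably capped score reweighting has mean squared error at most $e^{r^2/2+3r}/n+10^{-5}$;*
3. *every efficient estimator satisfies*
$$\mathbb P\{|\hat Y-Y^*|>0.45\}\ \ge\ \tfrac12-n\,e^{-(r-2)^2/2}-o(1).$$

Taking $r=\sqrt{2c\log\lambda}$ makes the efficient sample size $\lambda^{c+o(1)}$, for any chosen $c>0$. Taking $r=\lambda$ rules out every polynomial.

### 2.3 Construction

We use the following theorem of Applebaum, Ishai and Kushilevitz (2006). Every function $F$ with logarithmic-depth circuits has an efficient *randomized encoding* $e(v,\nu)$, where $\nu$ is a string of fair bits, with three properties:

- Each bit of $e$ depends on at most four bits of $(v,\nu)$.
- The value $F(v)$ is efficiently recovered from $e(v,\nu)$.
- The distribution of $e(v,\nu)$ depends only on $F(v)$.

We apply it to
$$z=F(N,b,a)=a^{1+b}\bmod N,$$
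where $b$ is a bit and $a$ is a $3\lambda$-bit integer. This function has logarithmic depth (Beame, Cook and Hoover, 1986). Once $N$ is fixed, each encoding bit $e_k$, $1\le k\le K$, depends on a set $J_k$ of at most four bits of $(b,a,\nu)$.

Create one feature for each bit of $(b,a,\nu)$, and let that bit be $\mathbf 1\{x_j>0\}$. Feature 0 represents $b$. The mean of $x_0$ is $2-r$ in the actual system and $2$ in the counterfactual one. All other means are zero.

For each $k$, create two advertisers $(k,0)$ and $(k,1)$. For each $A\subseteq J_k$, create a listing with features $A$ and bid $\exp(-k/K)$. Its owner is $(k,i)$, where $i$ is the value of $e_k$ when the bits of $J_k$ equal to one are exactly those in $A$. The best listing of pair $k$ is $A=\{j\in J_k:x_j>0\}$. The leading advertiser of this pair is therefore $(k,e_k)$.

Set $\sigma=1/(20K\lambda)$. Except with negligible probability, all $|x_j|\le2\lambda$. Each log-score is then within $0.4/K$ of its log-bid, so different pairs do not interleave. On this event, the slate and the encoding determine each other.

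The user knows the factors of $N$ and a uniform sign $\beta$. The user decodes $z$ from the slate and clicks exactly when $z\in\beta Q$.

### 2.4 Proof of Theorem 1

Let $\Phi$ be the standard normal distribution function. A residue has at most four square roots, so $P^*(z)\le(4+o(1))/N$. Since $P(b=0)\ge\Phi(2)>0.97$, we also have $P(z)\ge(0.97-o(1))/N$. The ratio is eventually below 5, and this bound passes to the encoding. Capping the slate weights at 5 thus causes negligible bias. The second moment is at most $5\,E[w]\le5$. This proves the first claim.

The score weight is $\exp(r(x_0-2)+r^2/2)$. Capping it at $e^{r^2/2+3r}$ bounds the second moment by the cap, and the bias by $1-\Phi(3)<0.002$. This proves the second claim.

For the third claim, note that
$$Y^*=\Phi(2)\,\mathbf 1\{\beta=1\}+\tfrac14(1-\Phi(2))+o(1).$$
An estimate within $0.45$ therefore reveals $\beta$ by comparison with $1/2$.

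Conditioning on $b=0$ in all pages changes the log by at most $n(1-\Phi(r-2))\le n\,e^{-(r-2)^2/2}$ in total variation. We can simulate the conditioned log from $N$ and one element $c\in\beta Q$. For each page, draw a uniform $v\in\mathbb Z_N^*$ and set

- $z=cv^2$ and $y=1$, with probability $1/4$;
- $z=-cv^2$ and $y=0$, with probability $1/4$;
- $z$ uniform with Jacobi symbol $-1$ and $y=0$, with probability $1/2$.

Draw $a$ uniformly subject to $a\equiv z \pmod N$, and draw $\nu$ uniformly. Then draw the $x_j$ given their signs and run the auction. The result is negligibly close to the conditioned log. By assumption, it lets us guess $\beta$ with probability at most $1/2+o(1)$. ∎

The user in this example performs a cryptographic task. The rest of the paper shows that every example with an efficiently simulated user must contain one.

## 3 Modeling Interactive Systems

This section replaces the auction by an arbitrary program, and the page by a session with polynomially many exchanges.

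### 3.1 Records and Transcripts

In a *session*, an engine and an environment exchange messages on a fixed schedule. The engine's messages depend on the earlier messages and on its coins $\rho$. The environment's messages depend on the earlier messages, on its own coins, and on a hidden parameter $u$. The parameter is drawn once, and sessions are independent given $u$. The session is *efficient* when both parties and the sampler of $u$ are efficient.

The *transcript* $\tau$ lists the messages. For one page, it consists of the query, the slate and the clicks. The log stores the complete *record* $\omega=(\rho,\tau)$.

Given $\tau$, the coins $\rho$ are uniform among those that reproduce the engine's messages. They are independent of $u$ and of the environment's coins. Consequently, for any statistic $f(\omega)$, the conditional mean
$$\bar f(\tau)=E[f\mid\tau]=E[f\mid\tau,u]$$
depends only on the code of the engine. It is the Rao–Blackwell improvement of $f$. We write
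$$D(f)=\big(E\|f-\bar f\|^2\big)^{1/2}$$
for the $L^2$ distance from $f$ to the functions of $\tau$. This is a seminorm. Comparing with $\psi(\bar f)$ and with $\bar g\bar h$ gives
$$D(\psi(f))\le L\,D(f),\qquad D(gh)\le D(g)+D(h)\tag{1}$$
whenever $\psi$ is $L$-Lipschitz and $|g|,|h|\le1$.

An efficient *system* has an environment, an actual engine, a counterfactual engine, and a metric $\ell\in[0,1]$ computed from the counterfactual record, all efficient. The metric may depend on the coins, as revenue does through prices. Stars denote the counterfactual distribution, and the target is $Y^*(u)=E^*[\ell\mid u]$. An estimator may depend on all the circuits, but learns about $u$ only through actual records.

The environment's factors cancel in $w(\tau)=P^*(\tau\mid u)/P(\tau\mid u)$. This ratio is the general form of the slate weight. With $\bar\ell=E^*[\ell\mid\tau]$ and a cap $R\ge1$, slate reweighting averages the *ideal statistic*
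$$\varphi^\circ(\tau)=\min\{w(\tau)\bar\ell(\tau),\,R\}.$$
For any statistic $\varphi$, let $B_\varphi(u)=Y^*(u)-E[\varphi\mid u]$. The ideal statistic has bias
$$B^\circ(u)=\sum_\tau\big(\bar\ell(\tau)P^*(\tau\mid u)-R\,P(\tau\mid u)\big)_+\ \le\ P^*(w>R\mid u).\tag{2}$$
In the terminology of Bottou et al., the bias governs the inner confidence interval and the variance governs the outer one.

### 3.2 Oblivious Transfer

A sender holds bits $\mu_0,\mu_1$, and a receiver holds a choice $b$. Both follow the protocol. The *view* of a party consists of its input, its coins and the messages.

**Definition 2 (Oblivious transfer).** *A protocol is $\delta$-secure against size $S$ if, for all inputs:*

1. *the receiver outputs $\mu_b$ with probability at least $1-\delta$;*
2. *the sender's views for $b=0$ and $b=1$ are within total variation $\delta$;*
3. *no circuit of size $S$ distinguishes the receiver's views for the two values of $\mu_{1-b}$ with advantage above $\delta$.*

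*Oblivious transfer exists if, on some infinite set of sizes, an efficient protocol is $\lambda^{-c}$-secure against size $\lambda^c$, for every $c$ and all large $\lambda$.*

Appendix B shows that it suffices to achieve $\delta=1/100$ against every polynomial size.

### 3.3 Hard Systems

**Theorem 3 (Hard system).** *If oblivious transfer exists, there is an efficient system whose actual and counterfactual transcripts are negligibly close in total variation, and for which every efficient estimator errs by more than $0.49$ with probability at least $1/2-o(1)$.*

**Proof.** Let $u$ be a fair bit, and let the environment be the sender with inputs $(0,u)$. The actual engine is the receiver with $b=0$. The counterfactual engine is the receiver with $b=1$, and $\ell$ is its output. The first condition of definition 2 gives $Y^*(u)=u+o(1)$. The second makes the transcripts close. The third, applied to one record at a time, shows that polynomially many actual records do not distinguish $u=0$ from $u=1$. ∎

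## 4 Surrogate Reweighting

We now prove the converse, with no constant factor lost in the variance.

The proof cannot proceed by computing $w$. Let $\pi$ be a one-way permutation, and let $v,v'$ be uniform bit strings. Suppose that the counterfactual engine emits $(\pi(v),v',\langle v,v'\rangle\bmod2)$ and that the actual engine emits a uniform string. The weight is then 0 or 2, and efficient circuits cannot predict which (Goldreich and Levin, 1989). Yet neither one-way permutations nor public-key encryption give oblivious transfer by black-box constructions (Impagliazzo and Rudich, 1989; Gertner et al., 2000). We need a different statistic that is equally useful.

### 4.1 Public Forecasts

Suppose that the engine forecasts a secret of the environment as well as efficient computation allows. The forecast may use the coins $\rho$. The next lemma says that its *value* is nevertheless almost determined by the transcript.

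**Lemma 4 (Public forecasts).** *Assume that oblivious transfer does not exist. Consider an efficient session, a sign $t$ computed efficiently and privately by the environment, and a constant $\gamma>0$. On an infinite subset of sizes, there is an efficient $g(\omega)\in[-1,1]$ with $D(g)\le\gamma$ such that, for every efficient $F(\omega)\in[-1,1]$ and all large $\lambda$,*
$$|E[(t-g)F]|\le\gamma.$$

Appendix A gives the proof. If $D(g)$ were large, the environment would be unsure of what the engine believes. The engine could then ask about the secret either at its forecast, where the answer is pure noise, or at distance $\Delta$ from it. The displacement gives the engine a signal of order $\Delta$. When its sign is random, the environment's view changes only by order $\Delta^2$. Repetition lets the engine listen without being noticed.

### 4.2 A Computational Rao–Blackwell Theorem

**Theorem 5 (Surrogate conditional mean).** *Assume that oblivious transfer does not exist. Fix a dimension $d$, an accuracy $\varepsilon>0$, and a finite set $\Psi$ of continuous functions on $[0,1]^d$. For every efficient session and efficient $f(\omega)\in[0,1]^d$, there is an efficient $\hat f(\omega)\in[0,1]^d$ such that, for all large $\lambda$,*
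$$D(\hat f)\le\varepsilon,\qquad E_u\Big|E\big[(f_i-\hat f_i)\,\psi(\hat f)\mid u\big]\Big|\le\varepsilon\quad(i\le d,\ \psi\in\Psi).\tag{3}$$

The surrogate $\hat f$ can be far from $\bar f$, but it performs as well. Including $1$ in $\Psi$ gives it nearly the right mean for most $u$. Now let $G$ be convex with Lipschitz gradient, and include its partial derivatives in $\Psi$. Then
$$G(\bar f)\ge G(\hat f)+\langle\nabla G(\hat f),f-\hat f\rangle+\langle\nabla G(\hat f),\bar f-f\rangle.$$
Take expectations given $u$. The first inner product is controlled by (3). The second would vanish if $\nabla G(\hat f)$ were a function of $\tau$, so it is controlled by (1). Hence $E[G(\hat f)\mid u]\le E[G(\bar f)\mid u]$, up to an error whose mean over $u$ is $O(\varepsilon)$.

**Proof.** It suffices to show that every infinite set of sizes has an infinite subset on which an efficient $\hat f$ exists. Indeed, if the theorem failed, the smallest circuit satisfying (3) would be superpolynomial, or absent, along some sequence of sizes. By uniform approximation and rescaling, we may assume that each $\psi$ is a polynomial with dyadic coefficients that is bounded by 1 and 1-Lipschitz on the cube.

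*Choosing the surrogate.* Let $m_{c,j}(\lambda)$ be the minimum of $E\|f-h\|^2$ over circuits $h$ of size at most $\lambda^c$, with values in the cube and $D(h)\le1/j$. Pass to a diagonal subsequence on which $m_{c,j}(\lambda)$ has a limit $m_{c,j}$ for all integers $c,j$. The numbers $m_j=\inf_c m_{c,j}$ increase to a finite limit $m$.

Fix a dyadic $\alpha\le\min\{1,\varepsilon/4\}$. Choose $j\ge1/\alpha$ with $m_j>m-\alpha^2$, and then $c$ with $m_{c,3j}<m+\alpha^2$. Let $\hat f$ attain $m_{c,3j}(\lambda)$, so that $D(\hat f)\le1/(3j)$.

*Orthogonality.* Let $h$ be efficient and scalar, with $|h|\le1$ and $D(h)\le2/(3j)$. Add $\pm\alpha h$ to coordinate $i$ of $\hat f$ and project on the cube. The result is efficient and has $D\le1/j$, so its loss eventually exceeds $m-\alpha^2$. Projection does not increase the loss. Expanding the square gives
$$m-\alpha^2<m+2\alpha^2\mp2\alpha\,E[(f_i-\hat f_i)h].$$
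For large $\lambda$ we obtain
$$|E[(f_i-\hat f_i)h]|\le2\alpha.\tag{4}$$
This also holds for $h$ defined only on a further subsequence.

*From the average to each environment.* Fix $i$ and $\psi$. Put $F=(f_i-\hat f_i)\psi(\hat f)$ and $F_u=E[F\mid u]$. Knowing $u$, the environment can privately simulate $\lambda$ extra sessions. Let $t$ be the sign of the average of $F$ over them. This average has mean absolute error at most $\lambda^{-1/2}$, and it is independent of the real session given $u$. Therefore
$$E[tF]=E[tF_u]\ge E|F_u|-2\lambda^{-1/2}.$$

Lemma 4 with $\gamma=1/(3j)$ provides a forecast $g$ on a further subsequence. By (1), the function $h=g\,\psi(\hat f)$ has $D(h)\le2/(3j)$. Inequality (4) then gives $|E[gF]|\le2\alpha$. It follows that
$$E|F_u|\le 2\alpha+\gamma+2\lambda^{-1/2}\le\varepsilon$$
for large $\lambda$. Repeating this step for the finitely many pairs $(i,\psi)$ completes the proof. ∎

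### 4.3 Matching the Confidence Intervals

The next result makes no overlap assumption.

**Theorem 6 (Surrogate reweighting).** *Assume that oblivious transfer does not exist, and fix $R\ge1$ and $\varepsilon>0$. Every efficient system has an efficient statistic $\varphi\in[0,R]$ of one actual record such that, for all large $\lambda$, with probability at least $1-\varepsilon$ over $u$,*
$$-\varepsilon\ \le\ B_\varphi(u)\ \le\ B^\circ(u)+\varepsilon,\tag{5}$$
$$E[\varphi^2\mid u]+2R\,B_\varphi(u)\ \le\ E[(\varphi^\circ)^2\mid u]+2R\,B^\circ(u)+\varepsilon.\tag{6}$$
*In particular, when $w\le R$,*
$$|B_\varphi(u)|\le\varepsilon,\qquad \operatorname{var}[\varphi\mid u]\le\operatorname{var}[\varphi^\circ\mid u]+(2R+3)\varepsilon.$$

Up to $\varepsilon$, inequality (5) says that $\varphi$ estimates a valid lower bound on $Y^*$ that is as tight as the ideal one. Inequality (6) says that its second moment can be larger only when its bias is smaller. Applying the theorem to $1-\ell$ gives the upper end of the interval.

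**Proof.** Maximizing separately at each transcript gives two identities:
$$B^\circ(u)=\max_{h(\tau)\in[0,1]}\ E^*[\ell h\mid u]-R\,E[h\mid u],\tag{7}$$
$$E[(\varphi^\circ)^2\mid u]+2R\,B^\circ(u)=\max_{h(\tau)\in[0,R]}\ 2E^*[\ell h\mid u]-E[h^2\mid u].\tag{8}$$

Consider a mixed engine that tosses a fair bit $b$. It runs the actual engine if $b=0$ and the counterfactual engine otherwise. Its expectation is $\mathbb E=(E+E^*)/2$. We shall apply theorem 5 to $f=(1-b,\ b\ell)$ and write $\hat f=(p,q)$. For a small constant $\kappa>0$, define
$$\varphi=\min\Big\{R,\frac q{p+\kappa}\Big\},\qquad \chi=\Big(1-\frac{R-\varphi}\kappa\Big)_+,\qquad e=q-p\varphi .$$
We have $e\ge0$, with $e=\kappa\varphi$ when $\varphi<R$. Also $\chi=1$ when $\varphi=R$. Hence
$$0\le e(R-\varphi)\le\kappa R^2,\qquad 0\le e(1-\chi)\le\kappa R,\qquad 0\le(R-\varphi)\chi\le\kappa.\tag{9}$$

Take $\Psi=\{1,\varphi,\varphi^2,\chi\}$, viewed as functions of $(p,q)$. Take accuracy $\kappa/(1+L)$, where $L$ bounds their Lipschitz constants. Write $X\approx X'$ when $E_u|X-X'|\le C\kappa$ for a constant $C$ depending only on $R$. For $h\in\Psi$, theorem 5 gives
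$$E[h\mid u]\approx2\,\mathbb E[ph\mid u],\qquad E^*[\ell h\mid u]\approx2\,\mathbb E[qh\mid u].$$
Together with (9), these relations yield
$$B_\varphi(u)\approx2\,\mathbb E[e\mid u]\ge0,$$
$$E^*[\ell\chi\mid u]-R\,E[\chi\mid u]\approx2\,\mathbb E[e\chi-p(R-\varphi)\chi\mid u]\approx B_\varphi(u),$$
$$2E^*[\ell\varphi\mid u]-E[\varphi^2\mid u]\approx E[\varphi^2\mid u]+4\,\mathbb E[e\varphi\mid u]\approx E[\varphi^2\mid u]+2R\,B_\varphi(u).$$

By (1), we have $D(\chi),D(\varphi)\le\kappa$ in the mixed session. On the left of the last two lines, we may therefore replace $\chi$ and $\varphi$ by their conditional means given $\tau$. These are admissible in (7) and (8), respectively. Markov's inequality gives (5) and (6) when $\kappa$ is small enough.

On an actual record, we evaluate $\varphi$ with $b=0$. The last claim follows because $w\le R$ implies $B^\circ=0$, and because $Y^*\le1$. ∎

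### 4.4 Interpreting the Result

**Corollary 7 (Dichotomy).** *The following statements are equivalent.*

1. *Oblivious transfer, in the sense of definition 2, does not exist.*
2. *The conclusion of theorem 5 holds for all efficient sessions.*
3. *The conclusion of theorem 6 holds for all efficient systems.*
4. *Every efficient system with $P^*(w>2)\to0$ has an efficient estimator whose error is at most $0.4$ with probability at least $2/3$, for all large $\lambda$.*

**Proof.** The first statement implies the second by theorem 5. The proof of theorem 6 uses only the second. To obtain the fourth, take $R=2$ and $\varepsilon=0.01$, average $\varphi$ over 100 records, and apply (2) and Chebyshev's inequality. Theorem 3 closes the cycle. ∎

The third statement asks for the variance of slate reweighting with leading constant one. The fourth asks only for a crude estimate from any polynomial number of records. A fixed loss in one system therefore implies a complete loss in another.

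Oblivious transfer is widely believed to exist, so theorem 6 is best read as a reduction. Whenever its conclusion fails for a particular system, the proof builds an oblivious transfer protocol that runs the engines and the environment of that system.

The theorem does not supply a training algorithm. The circuit $\varphi$ may depend on the distribution of $u$, and the degree of its polynomial size may depend on $R$ and $\varepsilon$. We do not obtain inverse-polynomial accuracy. Theorem 3 may use several exchanges and a metric that depends on the coins. Theorem 1 needs only one page per session and a click count, but it uses a specific assumption and polynomially many shared multipliers. It does not apply to the one- and two-parameter experiments of Bottou et al.

### 4.5 Related Work

Conditional and marginalized importance weights have been studied by Rowland et al. (2020) and by Saito and Joachims (2022). Their guarantees use exact weights or depend on the error of estimated ones. Multicalibration gives substitutes for weights or outcome models, relative to a class of tests that one can audit (Gopalan et al., 2022; Kim et al., 2022). Condition (3) is a calibration property of this kind, but it conditions on a parameter that the estimator never observes. The exponent $r^2/2$ for score weights agrees with the general analysis of Chatterjee and Diaconis (2018). Theorem 1 extends that barrier to all efficient estimators, in a problem that is statistically easy.

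Cryptographic lower bounds for learning go back to work such as Kearns and Valiant (1994). Computational barriers are also known for reinforcement learning (Kane et al., 2022; Golowich et al., 2024), for treatment effects under interference (Bhattacharya and Sen, 2025), and for inference after reduction to sufficient statistics (Montanari, 2015). These works establish hardness. They do not show that a cryptographic primitive is necessary for a loss of variance.

The closest techniques come from cryptography. Haitner et al. (2020) select nearly optimal efficient forecasters along a subsequence of sizes, and we borrow this device. Their forecaster is an outside observer, and their conclusion is key agreement. In lemma 4 the forecaster is a participant, and the conclusion is oblivious transfer. Haitner et al. (2019) derive oblivious transfer when a correlation exceeds a sufficiently large constant times the squared leakage. Theorem 6 requires a reduction that loses no such constant. Hiding a first-order signal behind a second-order change of distribution is the square-root law of covert communication (Bash et al., 2013).

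## 5 Conclusion

Knowing the mechanisms between the scores and the slate is enough to define better importance weights. It is not always enough to benefit from them, even with a complete log. Under quadratic residuosity, an ordinary ranking rule can leave efficient estimators with the exponential cost of score reweighting. For efficiently simulated systems and fixed accuracy, oblivious transfer is both necessary and sufficient for any gap to occur.

## Appendices

### A Proof of Lemma 4

**A.1 A nearly optimal forecast.** Fix a dyadic $\eta\le\gamma$, to be chosen last. Let $L_c(\lambda)$ be the minimum of $E(t-g)^2$ over circuits $g(\omega)\in[-1,1]$ of size at most $\lambda^c$. Pass to a subsequence on which every $L_c(\lambda)$ has a limit $L_c$. Choose $c$ with $L_c<\inf_{c'}L_{c'}+\eta^2$, and let $g$ be the minimizer. Comparing $g$ with the projections of $g\pm\eta F$ on $[-1,1]$ gives
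$$|E[(t-g)F]|\le\eta\tag{10}$$
for every efficient $F\in[-1,1]$ and all large $\lambda$.

It remains to exclude that $D(g)>\gamma$ for infinitely many of these sizes. Suppose that this happens, restrict to those sizes, and put $v=\gamma^2$. Then $E\operatorname{var}[g\mid\tau]\ge v$. We construct oblivious transfer.

**A.2 A channel with a hidden listener.** The sender holds a sign $\mu$. The receiver holds a flag $a\in\{0,1\}$ saying whether it listens. For constants $\Delta,h\in(0,1]$ and $M$, the parties repeat the following block $k=\lceil250/\Delta^2\rceil$ times.

1. They run $M$ independent sessions. The receiver plays the engine. The sender plays the environment, with a fresh $u$ each time. The receiver computes $X=M^{-1/2}\sum_i g(\omega_i)$, and the sender computes $T=M^{-1/2}\sum_it_i$.
2. The receiver draws a fair sign $\zeta$ and a standard normal $\xi$. It sends $C=X+a\Delta\zeta+h\xi$.
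3. The sender returns a random sign $y$ with mean $\mu\sin((T-C)/3)$.

We analyze exact arithmetic. Drawing $\xi$ to $2\lambda$ digits and rounding $C$ and the sine to $\lambda$ digits changes the bounds by $o(1)$. Constants in $O(\cdot)$ below are absolute.

We use Lindeberg's inequality. For two sequences of independent centered variables with $EA_i^2=EB_i^2$,
$$\Big|E\psi\big(\textstyle\sum_iA_i\big)-E\psi\big(\sum_iB_i\big)\Big|\le\frac16\|\psi'''\|_\infty\sum_i\big(E|A_i|^3+E|B_i|^3\big).\tag{11}$$

*A listener learns $\mu$.* Let $a=1$ and $Z=T-X-h\xi$. By (10) with $F=1$, we have $EZ^2\le4+M\eta^2+h^2$. This is at most 6 once $M\eta^2\le1$, and then $E\cos(Z/3)\ge2/3$. Since $\zeta$ is independent of $Z$,
$$-\mu\,E[\zeta y]=\sin(\Delta/3)\,E\cos(Z/3)\ge\Delta/5.$$
By Hoeffding's inequality, the majority of the $k$ signs $-\zeta y$ fails to equal $\mu$ with probability at most $e^{-k\Delta^2/50}\le e^{-5}<1/100$.

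*The sender cannot detect a listener.* Condition on all session transcripts and on the sender's coins in those sessions. The values $g(\omega_i)$ remain independent. By Chebyshev's inequality, the conditional variance of $X$ is at least $v/2$ in every block, except with probability $O(k/(Mv^2))$.

For any measurable set $A$, the function $\psi(x)=\mathbb P(x+h\xi\in A)$ satisfies $\|\psi'''\|_\infty\le2h^{-3}$. By (11), the variable $X+h\xi$ is within total variation $O(h^{-3}M^{-1/2})$ of a normal variable with variance $s^2\ge v/2$.

Adding $\Delta\zeta$ to this normal variable produces a mixture. Its chi-square divergence from the unshifted distribution is
$$\cosh(\Delta^2/s^2)-1\le e^{2\Delta^4/v^2}-1.$$
Over $k$ independent blocks, the divergence is at most $e^{2k\Delta^4/v^2}-1$. This is $O(\Delta^2/v^2)$ when $\Delta\le v$. The sender generates the replies itself, so they add no information. Its views for $a=0$ and $a=1$ are therefore within total variation
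$$O\Big(\frac\Delta v+\frac k{h^3\sqrt M}+\frac k{Mv^2}\Big).\tag{12}$$

*A receiver that does not listen learns almost nothing.* Let $a=0$ and fix an efficient distinguisher. Replace the $kM$ signs $t_i$, one at a time, by independent signs with conditional means $g(\omega_i)$. Once all other randomness is fixed, the distinguisher's output has the form $F_0(\omega_i)+t_iF_1(\omega_i)$, with $F_1$ efficient and $|F_1|\le1$. By (10), each replacement changes the acceptance probability by at most $\eta$.

After these replacements, condition on the receiver's records and coins. In each block, $W=T-X$ is a sum of independent centered terms bounded by $2/\sqrt M$. Applying (11) to $W$ and $-W$ gives $|E\sin(W/3)|=O(M^{-1/2})$. The replies are thus independent signs with means $O(M^{-1/2}+h|\xi|)$. Replace them by fair signs, which do not depend on $\mu$. The total advantage in distinguishing the two values of $\mu$ is
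$$O\big(kM\eta+kh+k/\sqrt M\big).\tag{13}$$

**A.3 Completing the protocol.** Run the channel twice, with $\mu_0$ and $\mu_1$ encoded as signs. The receiver listens only in run $b$. Choose $\Delta$ small, which fixes $k$. Then choose $h$ small, $M$ large and $\eta$ small, in this order. These choices depend only on $\gamma$, and they make (12) and (13) smaller than $1/300$. The protocol is then $1/100$-secure against every polynomial size. By lemma 8, oblivious transfer exists, a contradiction. ∎

### B Amplification

The following argument is standard (Damgård, Kilian and Salvail, 1999; Wullschleger, 2007). We include it to check that the receiver's privacy remains statistical.

**Lemma 8 (Amplification).** *Suppose that an efficient protocol is $1/100$-secure against size $\lambda^c$, for every $c$ and all large $\lambda$ in an infinite set. Then oblivious transfer exists.*

**Proof.** List the three errors of definition 2 in order, starting from $(\delta,\delta,\delta)$. Apply three transformations.

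*Split the messages.* Write each $\mu_i$ as the XOR of two random bits, and transfer the shares in two runs with the same choice. The errors become $(2\delta,2\delta,2\delta^2)$.

The third bound is Levin's argument for the XOR lemma. Fix the chosen shares. Let $V,V'$ be the views, and let $\mu,\mu'$ be the unchosen shares written as signs. Suppose that a sign-valued circuit $C$ has $E[C(V,V')\mu\mu']>2\delta^2$. Security of the second run bounds $F(V)=E[C(V,V')\mu'\mid V]$ by $\delta$ in absolute value. Some fixed sample of $\lceil\delta^{-4}\rceil$ pairs $(V',\mu')$ estimates $F$ with mean error at most $\delta^2$. Clip the estimate to $[-\delta,\delta]$, divide by $\delta$, and apply the best threshold. The result has correlation above $\delta$ with $\mu$, a contradiction. The circuit size grows by a factor $O(\delta^{-4})$, plus a polynomial term.

*Split the choice.* Write $b=b_1\oplus b_2$ at random. With a fair bit $\nu$ and $d=\mu_0\oplus\mu_1$, the sender offers $(\nu,\nu\oplus d)$ and $(\mu_0\oplus\nu,\mu_0\oplus\nu\oplus d)$. The received bits have XOR $\mu_b$, and their distribution does not depend on $\mu_{1-b}$. Changing $\mu_{1-b}$ flips only the two unchosen bits. The difference between the sender's two view distributions is half the tensor product of the differences in the two runs, so total variations multiply. The errors become $(4\delta,4\delta^2,4\delta^2)$.

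*Repeat three times.* Taking the majority gives $(48\delta^2,12\delta^2,12\delta^2)$.

One level thus uses 12 runs and maps $\delta$ to $48\delta^2$. Apply $J=\lceil\log_2\lambda\rceil$ levels, starting from $\delta=1/100$. The protocol remains efficient, and the first two errors are at most $2^{-\lambda}$.

For the third error, fix $c$ and use the squaring bound until it first falls below $\lambda^{-c-4}$. The errors decrease doubly exponentially, so the accumulated loss in circuit size is polynomial. At each remaining level, direct hybrid arguments multiply the third error by at most $1\cdot2\cdot3=6$, with only additive polynomial overhead. The final error is at most $6^J\lambda^{-c-4}\le\lambda^{-c}$ for large $\lambda$. ∎

## References

B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Computing*, 2006.

B. Bash, D. Goeckel, and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*, 2013.

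P. Beame, S. Cook, and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Computing*, 1986.

S. Bhattacharya and S. Sen. Causal inference under interference: computational barriers and algorithmic solutions. arXiv:2512.08252, 2025.

L. Bottou, J. Peters, et al. Counterfactual reasoning and learning systems. *JMLR*, 2013. arXiv:1209.2355.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

I. Damgård, J. Kilian, and L. Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. *EUROCRYPT*, 1999.

Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan. The relationship between public key encryption and oblivious transfer. *FOCS*, 2000.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

S. Goldwasser and S. Micali. Probabilistic encryption. *JCSS*, 1984.

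N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.

P. Gopalan, O. Reingold, V. Sharan, and U. Wieder. Multicalibrated partitions for importance weights. *ALT*, 2022.

I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. *TCC*, 2019.

I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: a dichotomy for key-agreement protocols. *SIAM J. Computing*, 2020.

R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. *STOC*, 1989.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.

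M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 2022.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic J. Statistics*, 2015.

M. Rowland, A. Harutyunyan, et al. Conditional importance sampling for off-policy learning. *AISTATS*, 2020.

Y. Saito and T. Joachims. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.

J. Wullschleger. Oblivious-transfer amplification. *EUROCRYPT*, 2007.
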